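\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cW{{\mathcal W}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bg{{\boldsymbol g}}
\def\bW{{\boldsymbol W}}
\def\bxi{{\boldsymbol \xi}}
\def\dist{{\rm dist}}
\def\spl{{\rm split}}
\def\NN{{\rm NN}}
\def\risk{{\sf R}}
\def\eps{{\varepsilon}}

\title{Stacked U-Nets as Minimax Denoisers:\\ Linear-Time Recovery of Images with Smooth Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Images that are $C^\alpha$ away from $C^\alpha$ edges are a standard model of geometric structure. Trained U-Nets appear to denoise them at the minimax rate, but no such guarantee has been proved for a compact network. For $\alpha>2$, even the known optimal estimators search a dictionary of curves whose size is a power of the resolution that grows with $\alpha$.

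We give a denoiser that attains the minimax rate for every $\alpha\ge1$, with no logarithmic loss. At any fixed noise level it runs in time linear in the number of pixels. It adapts to $\alpha$ and allows junctions and edges of vanishing contrast. The denoiser is belief propagation in a hierarchical model whose few states are fitted to the noisy image by a coarse-to-fine search. It can therefore be implemented by a stack of U-Nets with polylogarithmically many parameters, and learned by empirical risk minimization. Conversely, for every $\alpha>2$, a single U-Net of polylogarithmic size and precision misses the minimax rate by a power of the resolution.
\end{abstract}

\section{Introduction}

Consider an image made of $C^\alpha$ regions separated by $C^\alpha$ curves, observed in white noise of level $\sigma$. The minimax squared error is of order $\sigma^{2\alpha/(\alpha+1)}$ \cite{KT93,Don99}. Wedgelets reach this rate up to logarithmic factors for $\alpha\le2$ \cite{Don99}, and curvelets do so for $\alpha=2$ \cite{CD02}. Bandlets cover all $\alpha$ \cite{LM05,DLM11}. They also lose a logarithmic factor, and they enumerate polynomial curves in each dyadic square, at a polynomial cost whose exponent grows with the degree.

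Kadkhodaie, Guth, Simoncelli and Mallat \cite{KGSM24} found experimentally that convolutional denoisers, including U-Nets \cite{RFB15}, come close to the optimal exponent on these images over a range of $\alpha$; see also \cite{Cam26}. They left open how this ability arises from the architecture. Two questions come before any analysis of training. Can a small U-Net represent a minimax denoiser for this class? Can \emph{any} algorithm of nearly linear cost attain the rate when $\alpha>2$?

Our starting point is the observation of Mei \cite{Mei24} that the encoder, decoder and skip connections of a U-Net carry out belief propagation in a generative hierarchical model (GHM). There, the data are drawn from the GHM, and the network has a channel for each hidden state. We instead use a GHM as a device for worst-case estimation. Giving it one state for every polynomial edge would reproduce the cost of bandlets, so we let the data choose the states first. We show that:
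\begin{center}
\emph{Three fitted states per dyadic square suffice for minimax denoising,\\ and logarithmically many U-Net passes find them.}
\end{center}
Section~\ref{sec:algorithm} gives the algorithm (Theorem~\ref{thm:algorithm}). To our knowledge it is the first of nearly linear cost to reach the minimax exponent for $\alpha>2$. Section~\ref{sec:unet} turns it into a stack of U-Nets of polylogarithmic size (Theorem~\ref{thm:network}) and shows that one U-Net of that size cannot replace the stack (Theorem~\ref{thm:lower}).

\section{The geometric image model}

An image is a function $f:\mathbb T^2\to[-1,1]$ on the unit torus. For $\alpha\ge1$, let $C^\alpha_A$ denote the functions on $\R$ or $\R^2$ whose derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $A$, and whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $A$. For $A\ge4$, the class $\cF(\alpha,A)$ consists of the images satisfying the following assumption.

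\begin{assumption}[Geometric regularity]\label{ass:image}
There are an edge set $\Gamma$, which is a union of at most $A$ curves of length at most $A$, and a set $Z$ of at most $A$ junction points, such that:
\begin{itemize}
\item[(i)] On each square disjoint from $\Gamma$, $f$ agrees with a function in $C^\alpha_A$.
\item[(ii)] For each $a\in\Gamma\setminus Z$, take coordinates $(u,v)$ centered at $a$, exchanging the two axes if necessary. Then almost everywhere on the disc of radius $\min\{1,\dist(a,Z)\}/A$ about $a$,
\[
f(u,v)=f_0(u,v)+1\{v<\gamma(u)\}\,f_1(u,v),
\]
where $f_0,f_1,\gamma\in C^\alpha_A$, $\gamma(0)=0$, and $\gamma$ is $2$-Lipschitz.
\end{itemize}
\end{assumption}

For $\alpha>1$ and $A$ large, this covers the usual piecewise $C^\alpha$ images whose edges are finitely many $C^\alpha$ arcs meeting non-tangentially. The frame of a non-periodic image is simply part of $\Gamma$. The contrast $f_1$ may be small, vanish, or change sign.

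\paragraph{The observation model.} Let $n=2^L$ and $N=n^2$. The clean image $\bx\in\R^N$ lists the averages of $f$ over an $n\times n$ grid of pixels, as in \cite{Don99}. We observe
\[
\bz=\bx+s\,\bg,\qquad \bg\sim\mathcal N(0,I_N),\qquad n^{-1/2}\le s\le n.
\]
The corresponding white noise level is $\sigma=s/n$. The range of $s$ includes every fixed noise level once $n$ is large, and extends to noise that hides the whole image. The risk of a denoiser is $\risk(\hat\bx,f)=N^{-1}\E\|\hat\bx-\bx\|^2$.

We fix an integer $p\ge\alpha$ and assume that $n$ exceeds a constant depending on $p$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(p,\alpha,A)$.

\section{The algorithmic problem: Minimax denoising in linear time}\label{sec:algorithm}

The algorithm uses three constants that depend only on $p$: the integer $T=8(p+1)^2+1$, a power of two $m_0\ge8(p^2+1)$, and an integer $K$ fixed in Appendix~\ref{app:search}. It works on the quadtree of dyadic squares, stopped at squares of $m_0\times m_0$ pixels, which we call \emph{tiles}.

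We first make three copies of the data. With independent standard Gaussian images $\bg_1,\bg_2,\bg_3$ of mean $\bar\bg$, put $\bz^{(i)}=\bz+\sqrt3\,s(\bg_i-\bar\bg)$. A covariance calculation shows that $\bz^{(1)},\bz^{(2)},\bz^{(3)}$ are independent with law $\mathcal N(\bx,3s^2I_N)$.

\paragraph{Edge patches.} Let $Q$ be a dyadic square of $m\times m$ pixels, with $m>m_0$ and $2Tm\le n$. Rescale coordinates so that $Q=[0,1]^2$. The \emph{window} of $Q$ is $[0,1]\times[-T,T]$. For a polynomial $\gamma(u)$ of degree at most $p$, let $|\gamma|$ be its largest coefficient in absolute value, and let $\cG=\{\gamma:|\gamma|\le8\}$.

For $\gamma\in\cG$ and a pixel of the window with center $(u,v)$, let $\phi_\gamma(u,v)$ be the fraction of the pixel lying below the tangent line to $\gamma$ at $u$. By the choice of $T$, we have $\phi_\gamma=1$ on the bottom unit square of the window and $\phi_\gamma=0$ on the top one. Define a linear space of functions on the pixels of the window by
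\[
V_\gamma=\{P+\phi_\gamma J:\ P,J\text{ polynomials in $(u,v)$ of degree at most }p\},
\]
and let $\Pi_\gamma$ be the orthogonal projection onto it.

\paragraph{The coarse-to-fine search.} Put $\delta_j=4\cdot2^{-j}$, and let $j_Q$ be the least $j\ge0$ with $m^2\delta_j\le s^2$. Note that $j_Q\le3L+2$. Starting from $\gamma_0=0$, for $j=1,\ldots,j_Q$ choose
\begin{equation}\tag{Search}\label{eqn:search}
\gamma_j\in\gamma_{j-1}+\frac{\delta_{j-1}}K\{-K,\ldots,K\}^{p+1}
\quad\text{maximizing }\|\Pi_\gamma\bz^{(1)}\|^2\text{ to within }s^2.
\end{equation}
Here polynomials are identified with their coefficient vectors, and any choice depending only on $\bz^{(1)}$ is allowed. Every curve examined lies in $\cG$, because $\sum_{j\ge0}\delta_j=8$.

Each square now receives three candidate patches.
\begin{itemize}
\item $g_{Q,0}$ is the least-squares fit to $\bz^{(2)}$ on $Q$ by a polynomial of degree at most $p$.
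\item $g_{Q,1}$ is the restriction to $Q$ of $\Pi_{\gamma_{j_Q}}\bz^{(2)}$.
\item $g_{Q,2}$ is defined like $g_{Q,1}$, with the axes exchanged.
\end{itemize}
If $2Tm>n$, all three equal $g_{Q,0}$. On a tile, all three equal the restriction of $\bz^{(2)}$.

\paragraph{The hierarchical model and its belief propagation algorithm.} Generate an image from the root as follows. A square that is not a tile either splits into its four children or stops and displays one of its three candidates, each option having probability $\pi_Q=1/4$. A tile displays each candidate with probability $\pi_Q=1/3$. Our denoiser is the posterior mean in this GHM given $\bz^{(3)}$, computed as if the noise variance were $6s^2$. For $k\in\{0,1,2\}$, belief propagation reads
\begin{equation}\tag{BP}\label{eqn:BP}
\begin{aligned}
q_{Q,k}&=\log\pi_Q-\|\bz^{(3)}-g_{Q,k}\|_Q^2/(12s^2),\\
q_{Q,\spl}&=\textstyle\log\pi_Q+\sum_{Q'\text{ child of }Q}h_{Q'}\qquad(-\infty\text{ for a tile}),\\
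h_Q&=\textstyle\log\big(e^{q_{Q,\spl}}+\sum_ke^{q_{Q,k}}\big),\\
b_{Q'}&=b_Q+q_{Q,\spl}-h_Q\quad\text{for each child $Q'$ of $Q$},\qquad b_{\rm root}=0,\\
\hat x_i&=\textstyle\sum_{Q\ni i}\sum_k\exp(b_Q+q_{Q,k}-h_Q)\,g_{Q,k}(i),
\end{aligned}
\end{equation}
where $\|\cdot\|_Q$ is the Euclidean norm over the pixels of $Q$. Indeed, $e^{h_Q}$ is the partition function of the subtree at $Q$, and $e^{b_Q}$ is the posterior probability that all proper ancestors of $Q$ split. Finally, we clip $\hat\bx$ to $[-1,1]^N$.

\begin{theorem}[Minimax denoising in linear time]\label{thm:algorithm}
The denoiser $\hat\bx$ depends only on $(p,n,s)$ and can be computed with $O_p(N\log(2+1/s))$ real arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$. For all $\alpha\in[1,p]$ and $A\ge4$,
\[
\sup_{f\in\cF(\alpha,A)}\risk(\hat\bx,f)\le C\,\sigma^{2\alpha/(\alpha+1)}.
\]
Every denoiser has worst-case risk at least $c\,\sigma^{2\alpha/(\alpha+1)}$ on this class.
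\end{theorem}

The proof is given in Appendix~\ref{app:algorithm}. The lower bound is classical and is included to show sharpness in this observation model.

\subsection{Proof strategy: The search finds the edge at every contrast}

An oracle inequality for exponential weights shows that (\ref{eqn:BP}) does as well as the best dyadic partition with the best candidates, up to $O(s^2)$ per square. The main work is to show that the candidates are good. Call a dyadic square $Q$ of side $r=m/n$ \emph{regular} if it is not a tile, meets $\Gamma$, and satisfies $3TAr\le\min\{1,\dist(Q,Z)\}$.

\begin{proposition}[Accuracy of the fitted states]\label{prop:search}
Let $f\in\cF(\alpha,A)$ and let $Q$ be a regular square of side $r$. Then for some $k\in\{1,2\}$,
\[
\E\|g_{Q,k}-\bx\|_Q^2\le C(n^2r^{\alpha+1}+s^2).
\]
\end{proposition}

The proof is given in Appendix~\ref{app:search}. Fitting a curve is a nonconvex problem. However, once the intensities are optimized out, the misfit of a curve $\gamma$ is comparable to an increasing function $\omega$ of its coefficient distance from the true curve, up to a negligible error (Lemma~\ref{lem:landscape}). The function $\omega$ depends on the unknown contrast, but the comparison constants do not. Thus a grid of constant size halves the distance at each stage, until $\omega$ falls to the noise level. Later stages move the curve too little to do harm. Only boundedly many curves compete at each scale, so no logarithm is lost.

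\section{Denoising with U-Nets}\label{sec:unet}

\paragraph{The U-Net architecture.} A \emph{block} of width $W$ and depth $D$ is a composition of at most $D$ circular $3\times3$ convolutions with biases, each having at most $W$ channels, with ReLU activations between them. Level $\ell$ has one position for each dyadic square of side $2^{-\ell}$. A U-Net maps an input $\mathsf h^{(L)}$ to an output $\mathsf b^{(L)}$ by
\begin{equation}\tag{UNet}
\begin{aligned}
\mathsf q^{(\ell)}&=\NN_\downarrow^{(\ell)}(\mathsf h^{(\ell)}),&\mathsf h^{(\ell-1)}&={\rm Pool}(\mathsf q^{(\ell)}),&&\ell=L,\ldots,1,\\
\mathsf b^{(0)}&=\NN^{(0)}(\mathsf h^{(0)}),&\mathsf b^{(\ell)}&=\NN_\uparrow^{(\ell)}\big({\rm Up}^{(\ell)}(\mathsf b^{(\ell-1)}),\mathsf q^{(\ell)}\big),&&\ell=1,\ldots,L.
\end{aligned}
\end{equation}
Each $\NN$ is a block, ${\rm Pool}$ sums over the four children, and ${\rm Up}^{(\ell)}$ is a $2\times2$ transposed convolution with a bias for each child. The second argument of $\NN_\uparrow^{(\ell)}$ is the skip connection. We call $\mathsf h^{(0)},\ldots,\mathsf h^{(L-1)}$ the \emph{pooled features}.

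A \emph{stack} is a composition of U-Nets. Its input channels are $\bz^{(1)},\bz^{(2)},\bz^{(3)}$, and its output $\hat\bx^{\bW}$ is clipped to $[-1,1]^N$. For an integer $\kappa$, fix an architecture of $\kappa L$ U-Nets with blocks of width and depth $L^\kappa$. Let $\cW_\kappa$ be the set of its weight vectors whose entries are multiples of $n^{-\kappa}$ in $[-n^\kappa,n^\kappa]$. Both the number of parameters and $\log|\cW_\kappa|$ are polylogarithmic in $n$.

\paragraph{The ERM estimator.} Let $\mu$ be any distribution on $\cF(\alpha,A)$. Given $M$ independent clean images from $\mu$ and their noisy versions, let $\widehat\bW$ minimize the average squared error over $\cW_\kappa$.

\begin{theorem}[Stacked U-Nets are minimax denoisers]\label{thm:network}
There is $\kappa=\kappa(p)$ for which the following hold.
\begin{itemize}
\item[(a)] For each $(n,s)$ there is $\bW\in\cW_\kappa$ such that, for all $\alpha\in[1,p]$ and $A\ge4$,
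\[
\sup_{f\in\cF(\alpha,A)}\risk(\hat\bx^{\bW},f)\le C\,\sigma^{2\alpha/(\alpha+1)}.
\]
With probability at least $1-n^{-4}$, its pooled features consist of $O_p(\log n)$ integers of $O_p(\log n)$ bits per position.
\item[(b)] With probability at least $1-\eta$ over the training set,
\[
\E_{f\sim\mu}\risk(\hat\bx^{\widehat\bW},f)\le C\Big(\sigma^{2\alpha/(\alpha+1)}+\frac{(\log n)^C+\log(1/\eta)}M\Big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[One small U-Net is not enough]\label{thm:lower}
Let $\alpha\ge1$, $A\ge8$, $s\le1$, and $n\ge n_0(\alpha)$. Consider a single U-Net with blocks of depth $D$ whose pooled features are rounded to $B$ bits per position, where $DB\le\sqrt n$. Whatever its weights, its output $\hat\bx$ satisfies
\[
\sup_{f\in\cF(\alpha,A)}\risk(\hat\bx,f)\ge\frac{c\,s^2}{D^{5/3}B^{2/3}e^{\sqrt{\log n}}}\;n^{-(5\alpha-2)/(3\alpha)}.
\]
\end{theorem}

The proofs are given in Appendices~\ref{app:network} and~\ref{app:lower}.

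\begin{remark}[The separation for $\alpha>2$]
At a fixed noise level the minimax risk has order $n^{-2\alpha/(\alpha+1)}$, and
\[
\frac{2\alpha}{\alpha+1}-\frac{5\alpha-2}{3\alpha}=\frac{(\alpha-1)(\alpha-2)}{3\alpha(\alpha+1)}.
\]
So for $\alpha>2$ and $D=n^{o(1)}$, a single minimax U-Net needs $B\ge n^{(\alpha-1)(\alpha-2)/(2\alpha(\alpha+1))-o(1)}$ bits per position, whereas the stack uses $O(\log^2n)$. For example, at $\alpha=4$ the stack has risk $O(n^{-8/5})$, and one small U-Net has worst-case risk at least $n^{-3/2-o(1)}$. This is consistent with experiments on wide networks at a fixed resolution. It does not rule out a U-Net whose width doubles at each of $L$ levels, since that width is polynomial in $n$.
\end{remark}

\subsection{Proof strategy: One U-Net per stage of the search}

The score in (\ref{eqn:search}) is a function of a Gram matrix and a vector of inner products, both of bounded dimension and both sums over pixels. An encoder can accumulate them, and a decoder can send the index of the winning curve back to the pixels. One U-Net therefore performs one stage for all squares at once. A last U-Net runs (\ref{eqn:BP}). As in \cite{Mei24}, local errors stay controlled because log-sum-exp is non-expansive in the supremum norm.

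The lower bound shows why the feedback matters. A faint edge cannot be located from a small square. On a first pass, the encoder does not know which row of the square is informative, and it cannot transmit them all.

\section{Further related work}

\paragraph{Estimation of geometric images.} Korostelev and Tsybakov \cite{KT93} obtained sharp rates for boundary estimation using piecewise polynomial likelihood fits. Quadtrees decorated with lines or polynomial curves underlie wedgelets, bandlets and surflets \cite{Don99,LM05,CWBB09}, and our comparison partition is of this familiar kind. Coarse-to-fine refinement was used to speed up wedgelet estimation in \cite{CWN04}, and cumulative sums were used for fast wedgelet moments in \cite{FDFW07}. Our contribution here is the proof that a greedy search with bounded branching loses only a constant factor, for any degree and any contrast.

\paragraph{Aggregation on trees.} The recursion (\ref{eqn:BP}) is a form of context-tree weighting \cite{WST95}. Its oracle inequality comes from \cite{LB06,DT08}. Making independent copies of Gaussian data by adding noise is a standard device in aggregation \cite{Nem00}.

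\paragraph{Neural networks and edges.} The works \cite{PV18,IF19} give optimal or nearly optimal rates for networks that represent one piecewise smooth function of the spatial coordinates. We study the network that maps a noisy image to a clean one. Links between U-Nets and wavelets are developed in \cite{WFD23}, and denoising autoencoders for data on manifolds are analyzed in \cite{YLL26}. Stacks of encoder-decoder networks were used in \cite{NYD16}. The route from belief propagation to network approximation and then to a learning bound follows \cite{Mei24}.

\paragraph{Estimation under communication constraints.} The proof of Theorem~\ref{thm:lower} uses the principle that a short message has little Fisher information in most directions \cite{BGM16,BHO20}. We adapt it to overlapping receptive fields and to the local data supplied by skip connections.

\section{Conclusions and Discussions}

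Images with $C^\alpha$ edges can be denoised at the minimax rate in linear time at any fixed noise level, and by stacks of U-Nets of polylogarithmic size. For $\alpha>2$, one U-Net of comparable size and precision cannot do so.

Several questions remain. Our constants grow quickly with $p$, and the denoiser injects auxiliary noise. We do not treat $s<n^{-1/2}$, or edges blurred by an unknown kernel, which the bandlet theory allows. Theorem~\ref{thm:network} concerns representation and empirical risk minimization, and says nothing about gradient descent. Finally, the least sufficient number of small U-Nets for $\alpha>2$ lies between two and $O(\log n)$, and we do not know its order.

\begin{thebibliography}{CWBB09}
\small
\bibitem[BHO20]{BHO20} L. P. Barnes, Y. Han, and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
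\bibitem[BGM+16]{BGM16} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Cam26]{Cam26} J.-E. Campagne. Blind deconvolution in astronomy: How does a standalone U-Net perform? arXiv:2601.08666, 2026.
\bibitem[CD02]{CD02} E. J. Cand\`es and D. L. Donoho. Recovering edges in ill-posed inverse problems: Optimality of curvelet frames. \emph{Ann. Statist.}, 2002.
\bibitem[CWN04]{CWN04} R. Castro, R. Willett, and R. Nowak. Coarse-to-fine manifold learning. \emph{ICASSP}, 2004.
\bibitem[CWBB09]{CWBB09} V. Chandrasekaran, M. B. Wakin, D. Baron, and R. G. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem[DT08]{DT08} A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 2008.
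\bibitem[Don99]{Don99} D. L. Donoho. Wedgelets: Nearly minimax estimation of edges. \emph{Ann. Statist.}, 1999.
\bibitem[DLM11]{DLM11} C. Dossal, E. Le Pennec, and S. Mallat. Bandlet image estimation with model selection. \emph{Signal Processing}, 2011.
\bibitem[FDFW07]{FDFW07} F. Friedrich, L. Demaret, H. F\"uhr, and K. Wicker. Efficient moment computation over polygonal domains with an application to rapid wedgelet approximation. \emph{SIAM J. Sci. Comput.}, 2007.
\bibitem[IF19]{IF19} M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. \emph{AISTATS}, 2019.
\bibitem[KGSM24]{KGSM24} Z. Kadkhodaie, F. Guth, E. P. Simoncelli, and S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. \emph{ICLR}, 2024.
\bibitem[KT93]{KT93} A. P. Korostelev and A. B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
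\bibitem[LM05]{LM05} E. Le Pennec and S. Mallat. Sparse geometric image representations with bandelets. \emph{IEEE Trans. Image Process.}, 2005.
\bibitem[LB06]{LB06} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 2006.
\bibitem[Mei24]{Mei24} S. Mei. U-Nets as belief propagation: Efficient classification, denoising, and diffusion in generative hierarchical models. arXiv:2404.18444, 2024.
\bibitem[Nem00]{Nem00} A. Nemirovski. Topics in non-parametric statistics. \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}. Springer, 2000.
\bibitem[NYD16]{NYD16} A. Newell, K. Yang, and J. Deng. Stacked hourglass networks for human pose estimation. \emph{ECCV}, 2016.
\bibitem[PV18]{PV18} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 2018.
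\bibitem[RFB15]{RFB15} O. Ronneberger, P. Fischer, and T. Brox. U-Net: Convolutional networks for biomedical image segmentation. \emph{MICCAI}, 2015.
\bibitem[WFD+23]{WFD23} C. Williams, F. Falck, G. Deligiannidis, C. Holmes, A. Doucet, and S. Syed. A unified framework for U-Net design and analysis. \emph{NeurIPS}, 2023.
\bibitem[YLL26]{YLL26} H. Yan, R. Lai, and W. Liao. A geometric understanding of denoising autoencoder with applications to image denoising. arXiv:2611.19653, 2026.
\end{thebibliography}

\appendix

\section{Technical preliminaries}

\begin{lemma}[Norms of polynomials]\label{lem:poly}
Let $F(t)=\sum_kF_kt^k$ have degree at most $d$. The constants below depend only on $d$, and in (b) also on $\tau$.
\begin{itemize}
\item[(a)] Divide an interval $I$ into at least $d+1$ equal parts. The mean of $F^2$ over their midpoints is at least $c\sup_IF^2$.
\item[(b)] If an interval $I\subset[-R,R]$ has length at least $\tau R$, then $\sup_I|F|\ge c\max_k|F_k|R^k$.
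\item[(c)] Divide $[0,1]$ into $m\ge8(d+1)$ equal parts. At least three quarters of the midpoints satisfy $|F|\ge c\sup_{[0,1]}|F|$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), rescale to $I=[0,1]$. Each mean is a positive definite quadratic form in the coefficients, and these forms converge to the positive definite form $\int F^2$. Part (b) follows by rescaling to $R=1$ and compactness. In (c), the Remez inequality shows that for small $c$ the exceptional set has measure at most $1/8$. It is a union of at most $d+1$ intervals, so it contains at most $m/8+d+1$ midpoints.
\end{proof}

\begin{lemma}[Exponential weights \cite{LB06,DT08}]\label{lem:EW}
Let $\by\sim\mathcal N(\bx,\tau^2I_N)$, let $(g_t)$ be finitely many fixed vectors, and let $(\pi_t)$ be a probability vector. Put $w_t\propto\pi_t\exp(-\|\by-g_t\|^2/(4\tau^2))$ and $\hat g=\sum_tw_tg_t$. Then
\[
\E\|\hat g-\bx\|^2\le\min_t\big\{\|g_t-\bx\|^2+4\tau^2\log(1/\pi_t)\big\}.
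\]
\end{lemma}

\begin{proof}
Differentiation gives $2\tau^2\,{\rm div}\,\hat g=\sum_tw_t\|g_t-\hat g\|^2$. By Stein's identity, the left side therefore equals $\E\sum_tw_t\|\by-g_t\|^2-N\tau^2$. The vector $w$ minimizes $\sum_tw_t\|\by-g_t\|^2+4\tau^2{\rm KL}(w\|\pi)$. Compare it with a point mass and take expectations.
\end{proof}

We also use the two-point bound. If two laws $P_0,P_1$ have total variation distance $\Delta$, then for any vectors $y_0,y_1$ and any estimator $\hat y$,
\begin{equation}\label{eqn:twopoint}
\tfrac12\E_{P_0}\|\hat y-y_0\|^2+\tfrac12\E_{P_1}\|\hat y-y_1\|^2\ge\tfrac14(1-\Delta)\|y_0-y_1\|^2.
\end{equation}
This follows by integrating $\|\hat y-y_0\|^2+\|\hat y-y_1\|^2\ge\|y_0-y_1\|^2/2$ against $\min\{P_0,P_1\}$. Throughout, $\psi:\R\to[0,1]$ is a fixed smooth function supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

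\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Put $r_1=\sigma^{1/(\alpha+1)}$ and $r_2=r_1^2$. Then $\sigma\le r_2\le r_1\le1$ and $n^2r_2^{\alpha+1}=s^2$. The claimed rate is $r_2^\alpha$.

\medskip\noindent
{\bf Step 1. A comparison partition.} Starting from the root, split each square $Q$ of side $r$ unless one of the following holds:
\begin{itemize}
\item[(1)] $Q$ is a tile;
\item[(2)] $Q$ is disjoint from $\Gamma$ and $r\le r_1$;
\item[(3)] $Q$ is regular and $r\le r_2$;
\item[(4)] $r\le\sigma$.
\end{itemize}
We count the squares that are split. There are at most $Cr_1^{-2}=C/r_2$ with $r>r_1$. Those with $r_2<r\le r_1$ meet $\Gamma$, so there are at most $C/r$ at scale $r$ and $C/r_2$ in all. Those with $\sigma<r\le r_2$ meet $\Gamma$ but are not regular. They satisfy $3TAr>\min\{1,\dist(Q,Z)\}$, so there are at most $C$ per scale, and at most $C(1+\log(r_2/\sigma))\le C/r_2$ in all. Hence the resulting tree has at most $C/r_2$ nodes.

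Each leaf $Q$ has a candidate, with an index $k_Q$ depending only on $f$, such that
\[
\E\|g_{Q,k_Q}-\bx\|_Q^2\le C(s^2+n^2r^2r_1^{2\alpha}).
\]
In case (1) the error is $3m_0^2s^2$. In case (3) the bound follows from Proposition~\ref{prop:search}. In cases (2) and (4), take $k_Q=0$, which has variance $O(s^2)$. Its squared bias in case (4) is at most $\|\bx\|_Q^2\le n^2r^2\le s^2$. In case (2) it is at most $Cn^2r^2r^{2\alpha}$ by Taylor's theorem, because the pixel average of a polynomial is a polynomial of no larger degree in the pixel center.

\medskip\noindent
{\bf Step 2. Aggregation.} The GHM gives this labeled partition probability at least $4^{-C/r_2}$. Condition on $\bz^{(1)},\bz^{(2)}$ and apply Lemma~\ref{lem:EW} with $\by=\bz^{(3)}$ and $\tau^2=3s^2$. Clipping can only reduce the error, and the areas of the leaves sum to one. Thus
\[
\E\|\hat\bx-\bx\|^2\le C(s^2/r_2+n^2r_1^{2\alpha})=2CNr_2^\alpha.
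\]

\noindent
{\bf Step 3. Operation count.} In global pixel coordinates, precompute the cumulative sums along each column of $v^kz^{(i)}$, for $k\le p$, and of $(z^{(3)})^2$. Do the same along rows, extending the image periodically where needed. This costs $O(N)$.

In each column of a window, $\phi_\gamma$ consists of a run of ones, a run of zeros, and $O(1)$ other values. Each of these values is the area of a square cut by a line. Sums of a polynomial times the data over a run follow from the cumulative sums by the binomial formula, and sums of a polynomial alone have closed forms. Hence a score, a least-squares fit, or a value $q_{Q,k}$ costs $O(m)$. Each stage examines $O(1)$ curves, and there are $N/m^2$ squares of size $m$. The total cost is at most
\[
C\sum_{m\text{ dyadic}}\frac N{m^2}\cdot m\big(1+\log m+\log(2+1/s)\big)\le CN\log(2+1/s).
\]
The messages cost $O(1)$ per square. In the last line of (\ref{eqn:BP}), a weighted candidate contributes two polynomial runs and $O(1)$ single pixels to each of its $m$ columns or rows. Record the coefficients of each run, with opposite signs, at its two ends. One cumulative sum in each direction then produces the output, at total cost $O(N)$.

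\medskip\noindent
{\bf Step 4. The lower bound.} Since $r_1\ge n^{-3/4}$, there is a dyadic $r\in(r_1/2,r_1]$ with $r\ge1/n$. In each square of side $r$, independently with probability $1/2$, place the bump $cr^\alpha\psi(u)\psi(v)$ in the rescaled coordinates of the square. For small $c$ all these images belong to $\cF(\alpha,A)$. The pixel image of one bump has squared norm between $c's^2$ and $s^2$, where the lower bound follows from its mean and Cauchy--Schwarz. The two laws obtained by switching one bump thus have total variation distance at most $1/2$. Applying (\ref{eqn:twopoint}) in each square gives risk at least $cr^{-2}s^2/N\ge cr_2^\alpha$.
\end{proof}

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

In this section, norms and distances are Euclidean over the pixels of the window, and coordinates are rescaled so that $Q=[0,1]^2$. Given $\gamma_\star\in\cG$ and $g_\star=P+\phi_{\gamma_\star}J\in V_{\gamma_\star}$, expand
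\[
J(u,\gamma_\star(u)+t)=\sum_{k=0}^pJ_k(u)t^k,\qquad a_k=\sup_{[0,1]}J_k^2,\qquad \beta=\sup_{\rm window}|\partial_vJ|.
\]
Each $J_k$ has degree at most $p^2$. Define
\[
\omega(\delta)=m^2\min\{1,m\delta\}^2\sum_{k=0}^pa_k\max\{\delta,1/m\}^{2k+1}.
\]
This function is continuous. It is a multiple of $\delta^2$ below $1/m$, and a nonnegative combination of $\delta,\delta^3,\ldots,\delta^{2p+1}$ above $1/m$. Therefore
\begin{equation}\label{eqn:scaling}
t^{2p+1}\omega(\delta)\le\omega(t\delta)\le t\,\omega(\delta),\qquad0<t\le1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:search}]~

\noindent
{\bf Step 1. A reference patch.} Choose $a\in Q\cap\Gamma$, and the orientation given by Assumption~\ref{ass:image}(ii). Since $Q$ is regular, its window lies in the disc about $a$. Let $\gamma_\star$ be the Taylor polynomial of degree $\lceil\alpha\rceil-1$, at $u=0$, of the rescaled edge. Its constant coefficient is at most $3$ in absolute value, its linear coefficient at most $2$, and the others at most $Ar\le1$. Hence $|\gamma_\star|\le3$ and $\sup_{[0,1]}|\gamma_\star''|\le Cr$. It differs from the edge by at most $Cr^{\alpha-1}$ on $[0,1]$.

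Take the Taylor polynomials of the rescaled $f_0$ and $f_1$, and let $P$ and $J$ be their pixel averages as functions of the pixel center. On the window, $|J|\le C$ and $|\nabla J|\le Cr$. Put $g_\star=P+\phi_{\gamma_\star}J$. There are four sources of error in $\bx-g_\star$.
\begin{itemize}
\item Replacing $f_0,f_1$ by their Taylor polynomials changes each pixel by at most $Cr^\alpha$.
\item Replacing the edge by $\gamma_\star$ changes a bounded function on a set of area $Cr^{\alpha-1}$. By Jensen's inequality, the squared norm of the change is at most $Cm^2r^{\alpha-1}$.
\item Replacing $\gamma_\star$ by its tangent in each column moves it by at most $Cr/m^2$. This changes $O(1)$ pixels per column by at most $Cr/m$.
\item Replacing the contrast by its average in each pixel cut by the tangent also changes $O(1)$ pixels per column by at most $Cr/m$.
\end{itemize}
Since $r^2/m=m/n^2\le1/n\le s^2$, we obtain
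\begin{equation}\label{eqn:bias}
\eps^2:=\|\bx-g_\star\|^2+\beta^2/m\le C(n^2r^{\alpha+1}+s^2).
\end{equation}
Write $d(\gamma)=\dist(\bx,V_\gamma)$. Lemma~\ref{lem:landscape} below and the triangle inequality give, for $\gamma\in\cG$ and $\delta=|\gamma-\gamma_\star|$,
\begin{equation}\label{eqn:sandwich}
\sqrt{\omega(\delta)/C_0}-2\eps\le d(\gamma)\le\sqrt{C_0\,\omega(\delta)}+\eps.
\end{equation}
We fix $K=\lceil32C_0^2\rceil$, which depends only on $p$.

\medskip\noindent
{\bf Step 2. The first failure.} Say that stage $j$ fails if $|\gamma_j-\gamma_\star|>\delta_j$. Stage $0$ does not fail. The curves examined at stage $j$ lie on the fixed lattice $(\delta_{j-1}/K)\Z^{p+1}$. Let $U_j$ be the sum of the spaces $V_\gamma$ over the points $\gamma\in\cG$ of this lattice with $|\gamma-\gamma_\star|\le2\delta_{j-1}$. This is a deterministic space of bounded dimension. Put $\bxi=\bz^{(1)}-\bx$ and $\zeta_j=s+\|\Pi_{U_j}\bxi\|$, so that $\E\zeta_j^4\le Cs^4$.

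Suppose that $j$ is the first stage to fail, and write $\omega_j=\omega(\delta_j)$. Every curve examined at this stage is within $2\delta_{j-1}$ of $\gamma_\star$. One of them, say $\gamma'$, is within $\delta_{j-1}/K=2\delta_j/K$. Let $d'=d(\gamma')$ and $d''=d(\gamma_j)$. By (\ref{eqn:scaling}), (\ref{eqn:sandwich}) and the choice of $K$,
\begin{equation}\label{eqn:twocurves}
d''\ge\sqrt{\omega_j/C_0}-2\eps,\qquad d'\le\tfrac14\sqrt{\omega_j/C_0}+\eps.
\end{equation}
The score of a curve is
\[
\|\Pi_\gamma\bz^{(1)}\|^2=\|\bx\|^2-d(\gamma)^2+2\langle\Pi_\gamma\bx,\bxi\rangle+\|\Pi_\gamma\bxi\|^2.
\]
The vector $\Pi_{\gamma_j}\bx-\Pi_{\gamma'}\bx$ lies in $U_j$ and has norm at most $d'+d''$. Since the score of $\gamma_j$ is at least that of $\gamma'$ minus $s^2$,
\[
d''^2-d'^2\le2(d'+d'')\zeta_j+\zeta_j^2.
\]
It follows that $d''\le\max\{2d',5\zeta_j\}$: otherwise the left side exceeds $\frac34d''^2$ and the right side is below $\frac{16}{25}d''^2$. Together with (\ref{eqn:twocurves}), this yields
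\begin{equation}\label{eqn:dichotomy}
\omega_j\le64C_0\eps^2\qquad\text{or}\qquad\omega_j\le45C_0\zeta_j^2.
\end{equation}
Stages $j,j+1,\ldots$ move the curve by at most $2\delta_{j-1}$ in total. Hence the final curve $\hat\gamma=\gamma_{j_Q}$ satisfies $|\hat\gamma-\gamma_\star|\le6\delta_j$, and $d(\hat\gamma)^2\le C\omega_j+2\eps^2$.

\medskip\noindent
{\bf Step 3. Summing over stages.} If no stage fails, then
\[
d(\hat\gamma)^2\le2C_0\,\omega(\delta_{j_Q})+2\eps^2\le Cm^2\delta_{j_Q}+2\eps^2\le Cs^2+2\eps^2,
\]
by (\ref{eqn:scaling}) and $\omega(4)\le Cm^2$. Combining this with (\ref{eqn:dichotomy}) and Markov's inequality for $\zeta_j^4$,
\[
\E\,d(\hat\gamma)^2\le C(\eps^2+s^2)+C\sum_j\omega_j\,\P(\omega_j\le45C_0\zeta_j^2)
\le C(\eps^2+s^2)+C\sum_j\min\{\omega_j,s^4/\omega_j\}.
\]
Since $\omega_{j+1}\le\omega_j/2$, the terms with $\omega_j\le s^2$ and those with $\omega_j>s^2$ each sum to at most $2s^2$. Finally, $\hat\gamma$ is independent of $\bz^{(2)}$, so
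\[
\E\|\Pi_{\hat\gamma}\bz^{(2)}-\bx\|^2\le\E\,d(\hat\gamma)^2+Cs^2\le C(\eps^2+s^2).
\]
Restricting to $Q$ and using (\ref{eqn:bias}) proves the proposition.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[The misfit of a curve]\label{lem:landscape}
There is $C_0\ge1$, depending only on $p$, such that for all $m\ge m_0$, all $\gamma,\gamma_\star\in\cG$ and all $g_\star\in V_{\gamma_\star}$, with $\delta=|\gamma-\gamma_\star|$,
\[
\dist(g_\star,V_\gamma)^2\le C_0\,\omega(\delta),\qquad
\omega(\delta)\le C_0\big(\dist(g_\star,V_\gamma)^2+\beta^2/m\big).
\]
Moreover, $\|P+\phi_\gamma J\|/m$ is comparable to the norm of the coefficient vector of $(P,J)$, with constants depending only on $p$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $p$.

\medskip\noindent
{\bf Step 1. Eliminating the intensities.} The patch $P+\phi_\gamma J$ equals $P$ on the top square of the window and $P+J$ on the bottom square. Applying Lemma~\ref{lem:poly}(a) in each variable on these squares proves the last assertion.

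Let $\chi=\phi_\gamma-\phi_{\gamma_\star}$. For any $g=P'+\phi_\gamma J'$,
\[
g-g_\star=(P'-P)+\phi_\gamma(J'-J)+\chi J.
\]
Since $\chi$ vanishes on the top and bottom squares, the same argument gives $\|P'-P\|+\|J'-J\|\le C\|g-g_\star\|$. Hence $\|\chi J\|\le C\|g-g_\star\|$. Taking $(P',J')=(P,J)$ gives the reverse comparison, so
\[
c\|\chi J\|\le\dist(g_\star,V_\gamma)\le\|\chi J\|.
\]

\noindent
{\bf Step 2. The upper bound.} Put $\Delta=\gamma-\gamma_\star$ and $\bar\delta=\max\{\delta,1/m\}$. In the column with center $u$, the two tangent lines have bounded slopes and differ by at most $C\delta$. Therefore:
\begin{itemize}
\item[(i)] $|\chi|\le\min\{1,Cm\delta\}$, and $\chi(u,v)=0$ unless $|v-\gamma_\star(u)|\le C\bar\delta$.
\item[(ii)] $\sum_v\chi(u,v)=m\Delta(u)$.
\item[(iii)] $|\chi(u,v)|=1$ if $v$ lies between $\gamma_\star(u)$ and $\gamma(u)$, at distance at least $C/m$ from both.
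\end{itemize}
By (i), $\chi$ is supported on at most $Cm^2\bar\delta$ pixels, on which $J^2\le C\sum_ka_k\bar\delta^{2k}$. This gives $\|\chi J\|^2\le C\omega(\delta)$.

\medskip\noindent
{\bf Step 3. The lower bound above the pixel scale.} By Lemma~\ref{lem:poly}(c), for each $k$ at least half of the columns satisfy
\begin{equation}\label{eqn:goodcolumns}
|\Delta(u)|\ge c\delta\qquad\text{and}\qquad J_k(u)^2\ge ca_k.
\end{equation}
Suppose $m\delta\ge K_0$, where $K_0$ is a sufficiently large constant. Choose $k$ maximizing $a_k\delta^{2k}$. In a column satisfying (\ref{eqn:goodcolumns}), property (iii) gives a run of at least $cm\delta/2\ge p+1$ pixels with $|\chi|=1$. In the variable $t=v-\gamma_\star(u)$, the run occupies an interval of length at least $c\delta/2$ inside $[-C\delta,C\delta]$. By Lemma~\ref{lem:poly}(a) and (b), the mean of $J^2$ on the run is at least $c'a_k\delta^{2k}$. Summing over these columns gives $\|\chi J\|^2\ge cm^2a_k\delta^{2k+1}\ge c'\omega(\delta)$.

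\medskip\noindent
{\bf Step 4. The lower bound at and below the pixel scale.} Suppose $m\delta<K_0$. By (i), $\chi$ is supported on $O(1)$ pixels per column, and there $|J-J_0(u)|\le C\beta/m$. Thus $\|\chi(J-J_0)\|^2\le C\beta^2/m$. By (ii), Cauchy--Schwarz, and (\ref{eqn:goodcolumns}) with $k=0$,
\[
\|\chi J_0\|^2\ge c\sum_uJ_0(u)^2m^2\Delta(u)^2\ge c'a_0m^3\delta^2.
\]
For $k\ge1$ we have $a_k\le C\beta^2$, because the derivatives of the polynomial $\partial_vJ$ are bounded on the window by a constant times its supremum. Hence
\[
\omega(\delta)\le C(a_0m^3\delta^2+\beta^2/m)\le C'(\|\chi J\|^2+\beta^2/m).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
We run the algorithm in fixed-point arithmetic with unit $\upsilon=n^{-\kappa_1}$, where $\kappa_1=\kappa_1(p)$ is a large integer. Each number is stored as an integer of $O(L)$ bits. Constants in Steps 1 and 2 depend only on $p$.

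\medskip\noindent
{\bf Step 1. Local computations.} For an integer $y\in[0,2^{k+1})$, the leading bit is
\[
{\rm ReLU}(y-2^k+1)-{\rm ReLU}(y-2^k).
\]
Subtracting its contribution and repeating extracts all bits. On bits, negation is affine and ${\rm AND}(y,y')={\rm ReLU}(y+y'-1)$. Hence any map on $O(L)$ stored numbers that is computable in time polynomial in $L$ is computed exactly, at every position, by a block of width and depth $L^{O(1)}$. Its weights are integers of size $n^{O(1)}$. This covers arithmetic, comparisons, bounded-size linear systems, and $\exp$ and $\log$ to accuracy $\upsilon$.

The first block rounds the real inputs. Apply the same extraction to $y=n^{10}(z+n^2)/\upsilon$, stopping at the place value $n^{10}$. If $|z|<n^2$, this rounds $z$ down to a multiple of $\upsilon$, unless $y$ is within $1$ of a multiple of $n^{10}$. The exceptional $z$ have Lebesgue measure $O(n^{-8})$, and each input has density at most $\sqrt n$. By a union bound and the Gaussian tail bound, all $3N$ inputs are smaller than $n^2$ in absolute value and correctly rounded with probability at least $1-n^{-4}$. Call this event $\mathcal E$.

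\medskip\noindent
{\bf Step 2. The passes.} The first decoder gives each pixel its coordinates, since the coordinates of a child are twice those of its parent plus a fixed offset. From then on, each pixel keeps its coordinates, its rounded inputs, and the current curve of every window containing it. There are $O(1)$ such windows per level. These $O(L)$ numbers pass through the finest skip connection of each U-Net.

One stage of (\ref{eqn:search}) is performed as follows.
\begin{itemize}
\item For each window containing it and each curve examined, a pixel computes its contribution to the Gram matrix of the basis $\{u^av^b,\phi_\gamma u^av^b\}$, and to the inner products of this basis with $\bz^{(1)}$.
\item Pooling adds these contributions up to the level of the window. At that level, at most $T$ convolutions add the sums from the $2T$ squares of the window.
\item A local computation evaluates the scores and selects the index of the best curve.
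\item The skip connection passes the index to the decoder. Convolutions return it to the squares of the window, and up-sampling returns it to their pixels, which update their curves.
\end{itemize}
Curves are stored exactly, as integer coordinates on their lattice. A window that has completed $j_Q$ stages is left unchanged. All levels and both orientations use separate channels, $O(L)$ in total, so at most $3L+2$ U-Nets complete the search.

One more U-Net accumulates the same statistics for $\bz^{(2)}$, solves the least-squares problems, and sends the coefficients to the pixels. Each pixel $i$ then knows $g_{Q,k}(i)$ for all its ancestors $Q$. The last U-Net runs (\ref{eqn:BP}). Its encoder pools the squared residuals and computes $q$ and $h$. The skip connections carry these to the decoder, which computes $b$ and passes the weights $\exp(b_Q+q_{Q,k}-h_Q)$ to the pixels. For large $\kappa$ the stack belongs to $\cW_\kappa$, after padding with identity maps. On $\mathcal E$ its pooled features have the stated form.

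\medskip\noindent
{\bf Step 3. Error propagation.} By Lemmas~\ref{lem:poly} and~\ref{lem:landscape}, every Gram matrix has its eigenvalues in $[cm^2,Cm^2]$. The inputs are bounded by $n^2$ on $\mathcal E$, and $s^{-2}\le n$. So for given curves, all scores, candidates and values $q_{Q,k}$ are computed with error at most $\upsilon'=n^{C}\upsilon$, where $C$ depends only on $p$ and not on $\kappa_1$. For large $\kappa_1$ we have $2\upsilon'\le s^2$, so the selected curves are allowed in (\ref{eqn:search}). They depend only on $\bz^{(1)}$.

Compare the network with the exact algorithm that uses these same curves whenever $\|\bz^{(1)}\|_\infty<n^2$, and exact maximizers otherwise. Log-sum-exp is $1$-Lipschitz in the supremum norm. Hence the error in $h_Q$ is at most the sum of the errors at its children plus $C\upsilon'$, and so at most $CN\upsilon'$. The error in $b_Q$ is then at most $CLN\upsilon'$. The exact weights are at most $1$, and the candidates are polynomially bounded. Thus for large $\kappa_1$ the two outputs differ by at most $n^{-2}$ in each pixel on $\mathcal E$. Off $\mathcal E$ the loss is at most $4$. Therefore
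\[
\risk(\hat\bx^{\bW},f)\le2\,\risk(\hat\bx,f)+6n^{-4}.
\]
Since $\sigma^{2\alpha/(\alpha+1)}\ge\sigma^2\ge n^{-3}$, part (a) follows from Theorem~\ref{thm:algorithm}.

\medskip\noindent
{\bf Step 4. Generalization.} Let $R(\bW)$ and $\widehat R(\bW)$ be the population and empirical risks. The loss of one image lies in $[0,4]$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\eta$, every $\bW\in\cW_\kappa$ satisfies
\[
R(\bW)\le2\widehat R(\bW)+t,\qquad\widehat R(\bW)\le2R(\bW)+t,\qquad t=C\log(2|\cW_\kappa|/\eta)/M.
\]
Hence $R(\widehat\bW)\le4\min_{\bW}R(\bW)+3t$, which gives part (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=\exp(1/2+\sqrt{2\log n})$. Let $m$ be the least power of two such that
\begin{equation}\label{eqn:choice}
m^3\ge C_1n^{1-1/\alpha}DB\Lambda,
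\end{equation}
where $C_1$ is a large absolute constant. Let $w$ be the power of two in $[4Dm,8Dm)$. Since $DB\le\sqrt n$, we have $w\le n/4$ for $n\ge n_0(\alpha)$.

\medskip\noindent
{\bf Step 1. The bottleneck.} Call the pooled feature at a square of $m\times m$ pixels a \emph{message}. A message has $B$ bits and depends only on pixels within $D(1+2+\cdots+m/2)<Dm$ of its square. Everything computed at this level or at coarser levels is a function of the messages. Following the finer decoder blocks and skip connections, we see that each output pixel is a function of the messages and of the input pixels within distance $4Dm\le w$ of it.

\medskip\noindent
{\bf Step 2. A family of faint edges.} Let $\lambda$ be the least power of two that is at least $\max\{w,n^{1-1/\alpha}\}$. Choose $\theta$ uniformly from $\{1,\ldots,m\}$, and independent uniform bits $\nu_0,\ldots,\nu_{n/\lambda-1}$. In global coordinates, set
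\[
f=\rho\cdot1\{0<v<\gamma(u)\},\qquad
\gamma(u)=\frac12+\frac{\theta-1}n+\frac an\sum_j\nu_j\psi(nu/\lambda-j),\qquad
\rho=\frac s{\sqrt{3mw}}.
\]
Since $(n/\lambda)^\alpha\le n$, a small constant $a=a(\alpha)\in(0,1]$ ensures that $f\in\cF(\alpha,A)$.

The \emph{band} consists of the $m$ pixel rows just above $v=1/2$, numbered upward. In it, the clean image equals $\rho$ below row $\theta$ and $0$ above row $\theta$. The bumps affect only row $\theta$. Let $O$ consist of the pixels of $\bz$ outside the band and the auxiliary noise. Its law does not depend on $(\theta,\nu)$.

Cut the band into \emph{segments} of $w$ columns, so that each bump occupies whole segments. The clean image has norm at most $s$ on any three segments. Switching on a bump within one segment shifts row $\theta$ by a vector of norm at most $s/\sqrt{3m}$. A message depends on at most two adjacent segments, and at most $CD^2$ messages depend on a given segment.

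\medskip\noindent
{\bf Step 3. Switching on one bump.} Fix a bump $j$, the other bits, and a column in the middle half of the bump. The \emph{view} consists of $O$, all messages, and the pixels of the segment containing this column and of its two neighbors. It determines the output throughout the column. We claim that the total variation distance between the views under $\nu_j=0$ and $\nu_j=1$, averaged over $\theta$, is at most $1/2$.

Switch the bump on in three steps: first in the three visible segments, then in its remaining even-numbered segments, and then in its remaining odd-numbered segments. The first step shifts the Gaussian mean by at most $s/\sqrt m$, and so costs at most $m^{-1/2}$ in total variation.

Consider either of the other steps, and call the segments being switched \emph{active}. They are pairwise nonadjacent. There are at most $2n^{1-1/\alpha}/w$ of them, since there are none if $\lambda=w$. Condition on $O$, all inactive segments, and the rows below $\theta$ in the active segments. These variables have the same law before and after the step.

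For an active segment $i$, let $Y_i$ collect the messages that depend on it. It takes at most $e^{B'}$ values, where $B'=CD^2B$. Under the conditioning, the $Y_i$ are independent and all other messages are fixed. Moreover, $Y_i$ is a function of rows $\theta,\ldots,m$ of segment $i$ and of
\[
H_{i,\theta}=(O,\ \text{segments }i-1\text{ and }i+1,\ \text{rows }1,\ldots,\theta-1\text{ of segment }i).
\]
Before the step, rows $\theta,\ldots,m$ of segment $i$ are pure noise. Let $I_{i,\theta}(h)\in[0,B']$ be the mutual information between row $\theta$ of the segment and $Y_i$ in that case, given $H_{i,\theta}=h$. By Lemma~\ref{lem:shift} below and the chain rule, the Kullback--Leibler divergence of the view after the step from the view before it satisfies
\begin{equation}\label{eqn:KL}
{\rm KL}_\theta\le C\sum_{i\text{ active}}\Big(\frac{\E\,I_{i,\theta}(H_{i,\theta})}m+\frac1{m^2}\Big).
\end{equation}

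\noindent
{\bf Step 4. Averaging over the row.} Let $\P_0$ be the law under which the whole band is pure noise and $O$ has its usual law. Under $\P_0$, the chain rule for mutual information gives
\[
\sum_{\theta=1}^m\E_0\,I_{i,\theta}(H_{i,\theta})=I(\text{segment }i;\,Y_i\mid O,\text{ segments }i\pm1)\le B'.
\]
The actual law of $H_{i,\theta}$ differs from its law under $\P_0$ by a Gaussian shift of norm at most $s$. Under the actual law, the log-likelihood ratio is Gaussian with mean at most $1/2$ and variance at most $1$. So the likelihood ratio exceeds $\Lambda$ with probability at most $1/n$, and
\[
\sum_{\theta=1}^m\E\,I_{i,\theta}(H_{i,\theta})\le\Lambda B'+mB'/n\le2\Lambda B'.
\]
Substituting into (\ref{eqn:KL}) and using (\ref{eqn:choice}),
\[
\frac1m\sum_{\theta=1}^m{\rm KL}_\theta\le C\,\frac{n^{1-1/\alpha}}w\cdot\frac{\Lambda B'}{m^2}\le\frac{C'}{C_1}.
\]
For large $C_1$, the inequalities of Pinsker and Jensen show that each of the three steps costs at most $1/6$ in average total variation. This proves the claim.

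\medskip\noindent
{\bf Step 5. The risk.} In the chosen column, the clean pixel in row $\theta$ changes by $a\rho$ when $\nu_j$ changes. By (\ref{eqn:twopoint}) and the claim, its expected squared error under the prior is at least $a^2\rho^2/8$. Half of all columns lie in the middle half of a bump. The Bayes risk is therefore at least
\[
\frac{a^2\rho^2}{16n}\ge\frac{cs^2}{nDm^2}\ge\frac{c's^2}{D^{5/3}B^{2/3}\Lambda^{2/3}}\;n^{-1-2(\alpha-1)/(3\alpha)}.
\]
Since $\Lambda^{2/3}\le2e^{\sqrt{\log n}}$, this proves the theorem.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[A small shift seen through a message]\label{lem:shift}
Let $X\sim\mathcal N(0,s^2I)$, and let $Y$ be a finite-valued randomized function of $X$. Let $Y'$ be the same function of $X+y$, where $\|y\|=s\tau$ and $\tau\le1$. Then
\[
{\rm KL}(Y'\|Y)\le4\tau^2I(X;Y)+2\tau^4.
\]
\end{lemma}

\begin{proof}
We may assume $\tau>0$. Let $\xi=\langle X,y\rangle/(s\|y\|)$, a standard Gaussian. The likelihood ratio of the shift is $e^{\tau\xi-\tau^2/2}=1+\tau\xi+R$, where $\E R^2=e^{\tau^2}-1-\tau^2\le\tau^4$. Bounding the divergence by the $\chi^2$-divergence gives
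\[
{\rm KL}(Y'\|Y)\le\E\big(\E[\tau\xi+R\mid Y]\big)^2\le2\tau^2\,\E\big(\E[\xi\mid Y]\big)^2+2\tau^4.
\]
By the Donsker--Varadhan formula, a law with mean $t$ has divergence at least $t^2/2$ from the standard Gaussian. Applying this to the conditional laws of $\xi$ gives $\E(\E[\xi\mid Y])^2\le2I(\xi;Y)\le2I(X;Y)$.
\end{proof}

\end{document}
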